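# A Sharp Learning-Rate Threshold for Oracle Quasi-Bayesian Inference in Grouped Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast the quasi-Bayesian posterior contracts in a panel of $N$ units and $T$ periods with latent groups. Huang (2023) gives the rate $1/T$ for the mean squared coefficient error when the number of groups is known. We let that number be unknown and find an explicit critical learning rate. Below it, the quasi-posterior contracts at the oracle rate $1/(NT)$, recovers the number of groups and the whole partition, and satisfies a Bernstein–von Mises theorem. Above it, the error is of exact order $1/T$ and the number of groups diverges. When curvature and score variance are constant within groups, we also obtain the limiting constant. The results cover nonsmooth M-estimation with dependent, heavy-tailed data, and GMM.

**Keywords:** latent groups, quasi-Bayes, learning rate, contraction rate, Bernstein–von Mises theorem

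**JEL:** C11, C33, C38

## 1 Introduction

Grouping the units of a panel is useful because it pools their data. A coefficient estimated from one time series has squared error of order $1/T$. An oracle who knows the groups attains $1/(NT)$.

Huang (2023) proposes to infer the groups and their coefficients jointly, by combining a loss with a mixture prior through a learning rate $\psi$. The main rate result of that paper (Theorem 5, derived from Theorem 2) is contraction at rate $1/T$ for a known number of groups. This rate shows no gain from pooling, and it allows order $N/T$ misclassified units. A Bernstein–von Mises theorem is left as an open problem.

We obtain the exact rates, without knowledge of the number of groups or an upper bound on it. Let $J_i$ be the curvature of the expected loss of unit $i$, and let $V_i$ be the long-run variance of its score. The outcome depends on how $\psi$ compares with

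$$\psi^*=\inf_i\psi_i,\qquad \psi_i=1/\lambda_{\max}(J_i^{-1}V_i). \tag{1}$$

| Number of groups | Learning rate | Mean squared error | Partition |
|---|---|---|---|
| known | any $\psi>0$ | $\asymp 1/(NT)$ | recovered exactly |
| unknown | $\psi<\psi^*$ | $\asymp 1/(NT)$ | recovered exactly |
| unknown | $\psi>\psi^*$ | $\asymp 1/T$ | number of groups diverges |

In the first two rows the quasi-posterior is also asymptotically normal in total variation. The third row requires that the infimum in (1) is not produced by a vanishing share of the units.

For M-estimation we keep Huang's loss and prior, and add a local second-order condition at interior true values. We weaken the moment requirement from $q\ge6$ to $q>2$. We also double the admissible growth exponent of $N$, and show that it cannot be raised further. For GMM, where Huang proves consistency only, efficient weighting gives $\psi^*=1/2$.

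Section 2 gives an example, Section 3 the framework, and Section 4 the results. Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

The first related literature is frequentist. Oracle properties for a correctly chosen number of groups are proved by Bonhomme and Manresa (2015), Su et al. (2016) and Dzemski and Okui (2020). The first row of our table is their quasi-Bayesian counterpart, obtained with the Laplace approximation of Chernozhukov and Hong (2003). Liu et al. (2020) study an overspecified number of groups. Information criteria remove surplus groups with a penalty that dominates $1/T$; a recent instance is arXiv:2612.28562. The mixture prior supplies a penalty of order exactly $1/T$, so arguments based on orders of magnitude cannot settle our problem.

The second concerns Bayesian mixtures. Guha et al. (2021) prove consistency for the number of components under a correct kernel, and Rousseau and Mengersen (2011) describe overfitted mixtures. Pan et al. (2020) and Florens and Simoni (2025) treat likelihood-based panel models. Cai et al. (2020, 2021) show that the number of components diverges under misspecification, even if the likelihood is raised to a fixed power. Misspecified errors in functional clustering are studied in arXiv:2510.17215.

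Our Theorem 2 is a divergence result of this kind, for general losses and heterogeneous dependent panels. Theorem 1 shows that a fixed learning rate can nevertheless give consistency. It is compatible with Cai et al. because $\psi$ acts inside the mixture and widens its kernel, so that their Kullback–Leibler support condition fails.

The third supplies ideas that we use. Bounding a posterior numerator by an exponential moment is standard (Zhang, 2006; Grünwald and Mehta, 2020; Syring and Martin, 2023). For optimizers, thresholds like (1) appear in the gradient criterion of Lindsay (1983), the critical temperature of Rose et al. (1990), and the variance-mismatch analysis of Serov et al. (2026). Chesher (1984) connects the information equality to neglected heterogeneity. The constant in Theorem 3 comes from Gaussian reverse water-filling (Cover and Thomas, 2006), whose link to mixture likelihoods is discussed by Yang et al. (2023). To our knowledge, the threshold for the joint quasi-posterior and the exact rates on both sides of it are new.

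## 2 Illustrative example

Let $y_{it}=x_{it}^\top b_i+\epsilon_{it}$, where $b_i$ takes finitely many values. The regressors are fixed with $T^{-1}\sum_tx_{it}x_{it}^\top=I_d$, and the errors are independent $N(0,\sigma_i^2)$ with bounded variances. Replacing $b_i$ by $b_i+u/\sqrt T$ changes the residual sum of squares of unit $i$ by

$$L_i(u)=u^\top S_i+\|u\|^2,\qquad S_i\sim N(0,4\sigma_i^2I_d).$$

Splitting a true group according to the direction of $S_i$ lowers the total loss by an amount of order $N$. It also lowers the log prior probability of the assignment by an amount of order $N$. Which effect prevails is suggested by

$$\mathbb E\,e^{-\psi L_i(u)}=\exp\{-\psi(1-2\psi\sigma_i^2)\|u\|^2\}.$$

Here $\psi^*=1/(2\sup_i\sigma_i^2)$. Below this value, every departure from the truth is penalized in expectation. Above it, some units reward an additional component.

If $\sigma_i\equiv\sigma$, Theorem 3 shows that $T$ times the mean squared error of a posterior draw converges to $d\,(\sigma^2-1/(2\psi))_+$. As $\psi\to\infty$ this tends to $d\sigma^2$, the value for unit-by-unit least squares.

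## 3 General methodology

Unit $i$ has data $w_i=(w_{i1},\dots,w_{iT})$ and a loss $l_{iT}(\beta)$, computed from $w_i$ and continuous in $\beta\in\mathcal B\subset\mathbb R^d$. The true partition $\mathcal C^0$ has blocks $\mathcal C_1^0,\dots,\mathcal C_K^0$, with sizes $n_k$ and coefficients $\beta_k^0$. Write $b_i=\beta^0_k$ for $i\in\mathcal C_k^0$.

The prior $\Pi$ on $\theta=(G,\boldsymbol\beta,\boldsymbol\gamma)\in\Theta$ is the mixture of finite mixtures (Miller and Harrison, 2018):

$$G\sim p,\qquad \boldsymbol\eta\mid G\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha),\qquad \gamma_i\mid\boldsymbol\eta\overset{iid}\sim\boldsymbol\eta,\qquad \beta_g\overset{iid}\sim\pi .$$

A known number of groups corresponds to $p(K)=1$. Let $\mathcal C$ be the partition induced by $\boldsymbol\gamma$. The quasi-posterior and the error measure are those of Huang (2023):

$$\Pi_{NT}(d\theta)\propto\exp\Big[-\psi T\sum_il_{iT}(\beta_{\gamma_i})\Big]\Pi(d\theta),\qquad d_{MS}=\frac1N\sum_i\|\beta_{\gamma_i}-b_i\|^2 .$$

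Put $\Lambda_i(\beta)=T\{l_{iT}(\beta)-l_{iT}(b_i)\}$. Let $I$ denote either a single unit or a true group, with true coefficient $b_I$. For $u$ such that the argument lies in $\mathcal B$, define

$$L_I(u)=\sum_{i\in I}\Lambda_i\big(b_I+u/\sqrt{|I|T}\big).$$

We use the subscript $i$ for $I=\{i\}$ and $(k)$ for $I=\mathcal C^0_k$. The matrices $J_I,V_I$ are the averages of $J_i,V_i$ over $I$.

Limits are taken as $N,T\to\infty$, and "w.p.a.1" means with probability approaching one. Positive constants $c,C$ may change between occurrences. They never depend on $N$, $T$ or $I$.

## 4 Asymptotic properties

We first work under high-level conditions, which Sections 4.1 and 4.2 verify.

**Assumption 1.**

A. $\mathcal B$ is compact and convex. The number $K$ and the distinct interior points $\beta^0_1,\dots,\beta^0_K$ are fixed, and $n_k\ge\underline\omega N$ for some $\underline\omega>0$.

B. The $w_i$ are independent.

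C. $\alpha\ge1$, $p(K)>0$, and $p$ has finite moments of all orders. The density $\pi$ is continuous and positive on $\mathcal B$.

Part C includes a Poisson prior on $G\ge1$ and a normal prior restricted to $\mathcal B$.

**Assumption 2.** There are symmetric matrices $cI_d\preceq J_i\preceq CI_d$ and $0\preceq V_i\preceq CI_d$, and variables $\xi_I\ge0$ and $S_I$ determined by the data in $I$, with the following properties.

A. (Envelope) $\mathbb E\xi_I^2\le C$, and for constants $c_0,C_0>0$ and all $u$,
$$c_0\|u\|^2-\xi_I\le L_I(u)\le C_0\|u\|^2+\xi_I .$$

B. (Local expansion) For each $R$, uniformly in $I$,
$$r_I(R):=\sup_{\|u\|\le R}\big|L_I(u)-u^\top S_I-\tfrac12u^\top J_Iu\big|\to_p0 .$$
The bounded Lipschitz distance between the law of $S_I$ and $N(0,V_I)$ tends to zero uniformly in $I$.

C. (Exponential moment) For each $0<\psi<\psi^*$ there are $a>0$ and events $F_i$, determined by $w_i$, such that $\mathbb P(\bigcap_iF_i)\to1$ and, for all $u$,
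$$\mathbb E\big[e^{-\psi L_i(u)}\mathbf 1_{F_i}\big]\le\exp(-a\|u\|^2+C/N).$$

The first uniformity in B means $\max_I\mathbb P(r_I(R)>\epsilon)\to0$ for each $\epsilon>0$. The model of Section 2 satisfies Assumption 2 with $\xi_I=\|S_I\|^2/2$, whatever the relative size of $N$ and $T$.

We say that the **oracle property** holds if both of the following are true.

1. $\Pi_{NT}(G=K,\ \mathcal C=\mathcal C^0)\to_p1$.
2. Conditionally on that event, with $\beta_{(k)}$ the coefficient assigned to $\mathcal C^0_k$, the quasi-posterior law of $\big(\sqrt{n_kT}(\beta_{(k)}-\beta_k^0)\big)_{k\le K}$ is within $o_p(1)$ in total variation of
$$\bigotimes_{k=1}^KN\big(-J_{(k)}^{-1}S_{(k)},\ (\psi J_{(k)})^{-1}\big).\tag{2}$$

Under this property no unit is misclassified. Both $d_{MS}$ and the squared Hausdorff distance between the sampled and true coefficient sets are then of exact order $1/(NT)$.

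**Theorem 1 (Oracle contraction).** Let Assumptions 1 and 2 hold.

(i) If $\psi<\psi^*$, there is $c>0$ such that, for every $A_{NT}\to\infty$,
$$\Pi_{NT}\Big(d_{MS}>\frac{A_{NT}}{NT}+e^{-cT}\Big)\to_p0 .$$

(ii) If $\psi<\psi^*$ and $\log N=o(T)$, the oracle property holds. More precisely, with $\rho_{NT}=T^{-d/2}N^{-\alpha}\sum_{m=1}^Nm^{\alpha-1-d/2}\le T^{-d/2}$,
$$\Pi_{NT}(\mathcal C\ne\mathcal C^0)=O_p(\rho_{NT}),\qquad \Pi_{NT}(G\ne K)=O_p(\rho_{NT}+N^{-\alpha}).$$

(iii) If $p(K)=1$, $\log N=o(T)$ and $\max_i\xi_i=o_p(T)$, the oracle property holds for every $\psi>0$, and $\Pi_{NT}(\mathcal C\neq\mathcal C^0)=O_p(e^{-cT})$.

Part (i) places no restriction on the relative growth of $N$ and $T$. The converse needs a prior that allows extra groups, and enough units near the infimum in (1).

**Assumption 3.**

A. $p(g)>0$ for all $g\ge1$, and $\log T=o(N)$.

B. For every $x>\psi^*$, $\liminf_N N^{-1}\#\{i\le N:\psi_i\le x\}>0$.

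Part B holds, for example, if $(J_i,V_i)$ takes finitely many values, each on a nonvanishing share of units.

**Theorem 2 (Sharpness of the threshold).** Let Assumptions 1, 2.A–B and 3 hold, and let $\psi>\psi^*$.

(i) For every $g\ge1$ there is $c_g>0$ such that, w.p.a.1,
$$\Pi_{NT}(G=g)\le e^{-c_gN}\,\Pi_{NT}(G=g+1).$$
The number of occupied groups also diverges: $\Pi_{NT}(|\mathcal C|\le g)\to_p0$.

(ii) There are $0<c<C$ such that $\Pi_{NT}(c/T\le d_{MS}\le C/T)\to_p1$.

Huang's Theorem 3 is used to conclude that the posterior mode of $G$ is consistent, with no restriction on $\psi$. Part (i) shows that a restriction is needed for this prior. The argument there treats distinct components as a fixed distance apart, whereas the components responsible for (i) lie within $O(T^{-1/2})$ of one true coefficient.

For a symmetric matrix $A$, let $A_+$ denote its positive part.

**Theorem 3 (Exact constant).** Let Assumptions 1, 2.A–B and 3.A hold. Suppose that $n_k/N\to\omega_k$ and that $(J_i,V_i)$ is constant within each true group. Then, for all $\psi>0$ and $\epsilon>0$, $\Pi_{NT}(|Td_{MS}-\mathcal R(\psi)|>\epsilon)\to_p0$, where

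$$\mathcal R(\psi)=\sum_{k=1}^K\omega_k\operatorname{tr}\Big[J_{(k)}^{-1}\Big(J_{(k)}^{-1/2}V_{(k)}J_{(k)}^{-1/2}-\psi^{-1}I_d\Big)_+\Big].$$

The limit is zero exactly when $\psi\le\psi^*$.

These results bear on calibrating $\psi$ for coverage (Syring and Martin, 2019; Huang, 2023). Consider a contrast $e^\top\beta_k^0$ with nondegenerate sampling variance. By (2), its credible intervals have asymptotically correct coverage when $\psi$ matches

$$\frac{e^\top J_{(k)}^{-1}e}{e^\top J_{(k)}^{-1}V_{(k)}J_{(k)}^{-1}e}.$$

This ratio is at least $\psi^*$, because $\psi^*V_i\preceq J_i$ for every $i$. Hence intervals are conservative when $\psi<\psi^*$. In Section 2 the ratio is $1/(2\bar\sigma_k^2)$, where $\bar\sigma^2_k$ is the average variance in group $k$. Under heteroskedasticity, the value that gives correct coverage for known $K$ therefore makes $G$ diverge when $K$ is unknown. A remedy is to select $G$ at some $\psi<\psi^*$ and then hold it fixed, so that Theorem 1(iii) applies at the value needed for coverage.

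### 4.1 M-estimation

Let $l_{iT}(\beta)=T^{-1}\sum_th_i(w_{it};\beta)$ and $\Delta_i(w;v)=h_i(w;b_i+v)-h_i(w;b_i)$.

**Assumption 4 (M-estimation).**

A. Each $(w_{it})_t$ is strictly stationary, with strong mixing coefficients $\alpha_{\rm mix}(t)\le Ce^{-ct}$.

B. $|h_i(w;\beta)-h_i(w;\beta')|\le M(w)\|\beta-\beta'\|$, and $\sup_i\mathbb EM(w_{it})^q<\infty$ for some $q>2$.

C. $\inf_i\inf_{\|v\|>\epsilon}\mathbb E\Delta_i(w_{it};v)>0$ for every $\epsilon>0$.

D. There are functions $s_i$ and matrices $cI_d\preceq J_i\preceq CI_d$ such that, uniformly in $i$ as $v\to0$,
$$\mathbb E\Delta_i(w_{it};v)=\tfrac12v^\top J_iv+o(\|v\|^2),\qquad \mathbb E\{\Delta_i(w_{it};v)-v^\top s_i(w_{it})\}^2=o(\|v\|^2).$$

E. $N=O(T^\kappa)$ for some $\kappa<q/2-1$.

Parts A, B, C and E follow from Huang's Assumption 4, which takes $q\geq6$ and $\kappa=(q/2-1)/2$. Part D defines the curvature and the score. It allows nonsmooth losses, such as the quantile loss under the usual density conditions.

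Some curvature condition is needed even for the rate $1/T$. The model with $K=1$, $\mathcal B=[-1,1]$, $h=\beta^6$ and $N=T$ satisfies Huang's assumptions, yet its $d_{MS}$ is of order $T^{-2/3}$.

**Theorem 4.** Let Assumptions 1 and 4 hold, and put $V_i=\sum_{t\in\mathbb Z}\operatorname{Cov}(s_i(w_{i0}),s_i(w_{it}))$. The oracle property and the bounds of Theorem 1(ii) hold for every $\psi<\psi^*$. If $p(K)=1$, the conclusions of Theorem 1(iii) hold for every $\psi>0$. Theorems 2 and 3 hold with Assumption 4 in place of Assumption 2.

The exponent in 4.E cannot be increased.

**Proposition 1.** Let $q>2$, $\kappa>q/2-1$ and $N=\lfloor T^\kappa\rfloor$. There is a model satisfying Assumptions 1.A–B and 4.A–D in which $\Pi_{NT}(\mathcal C=\mathcal C^0)\to_p0$ for every $\psi>0$ and every prior satisfying 1.C with $p(2)>0$.

### 4.2 GMM-type estimators

Let $l_{iT}(\beta)=\bar m_i(\beta)^\top\hat\Omega_i\bar m_i(\beta)$, where $\bar m_i(\beta)=T^{-1}\sum_tm(w_{it};\beta)$. Put $\mu_i(\beta)=\mathbb Em(w_{it};\beta)$, and let $\Sigma_i$ be the long-run variance of $m(w_{it};b_i)$.

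**Assumption 5 (GMM).**

A. Assumption 4.A holds. The function $m(w;\cdot)$ is bounded by $M(w)$ and is $M(w)$-Lipschitz, with $\sup_i\mathbb EM(w_{it})^q<\infty$ for some $q>2$.

B. $\inf_i\inf_{\|\beta-b_i\|>\epsilon}\|\mu_i(\beta)\|>0$ for every $\epsilon>0$. Uniformly in $i$, $\mu_i(b_i+v)=\dot\mu_iv+o(\|v\|)$, with $\dot\mu_i^\top\dot\mu_i\succeq cI_d$.

C. The symmetric matrix $\hat\Omega_i$ depends only on $w_i$. There are nonrandom $cI\preceq\Omega_i\preceq CI$ with $\sqrt N\log N\max_i\|\hat\Omega_i-\Omega_i\|\to_p0$.

D. $N=O(T^\kappa)$ for some $\kappa<\min(1,q/2-1)$.

The requirement $\kappa<1$ is absent from Huang's consistency theorem. It makes the $O(1/T)$ bias of the unit-level criterion negligible on the scale $(NT)^{-1/2}$.

**Theorem 5.** Under Assumptions 1 and 5, the conclusions of Theorem 4 hold with
$$J_i=2\dot\mu_i^\top\Omega_i\dot\mu_i,\qquad V_i=4\dot\mu_i^\top\Omega_i\Sigma_i\Omega_i\dot\mu_i .$$
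In particular, $\psi^*=1/2$ if $\Omega_i=\Sigma_i^{-1}$.

## 5 Discussion

When the number of groups is unknown, the learning rate decides whether the quasi-posterior contracts at rate $1/(NT)$ or $1/T$. The dividing value is set by the noisiest units. Efficient GMM weighting makes it a known constant.

We do not settle exact recovery at $\psi=\psi^*$. Theorem 3 gives $d_{MS}=o(1/T)$ there, but no sharper rate. We have also kept $K$ and the separation between groups fixed.

## A Proofs

### A.1 List of lemmas

All bounds are for sufficiently large $N$ and $T$. Define

$$\mathsf Z(E)=\int_Ee^{-\psi\sum_i\Lambda_i(\beta_{\gamma_i})}d\Pi,\qquad W_a(E)=\int_Ee^{-aNTd_{MS}}d\Pi,\qquad D=\frac{\prod_k\Gamma(n_k+\alpha)}{\Gamma(N+K\alpha)}(NT)^{-dK/2}.$$

Thus $\Pi_{NT}(E)=\mathsf Z(E)/\mathsf Z(\Theta)$. Stirling's formula gives

$$\log D=\sum_kn_k\log(n_k/N)+O(\log NT).\tag{3}$$

An assignment with component counts $m_1,\dots,m_G$ has prior probability

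$$\Pi(\boldsymbol\gamma\mid G)=\frac{\Gamma(G\alpha)}{\Gamma(N+G\alpha)}\prod_{g}\frac{\Gamma(m_g+\alpha)}{\Gamma(\alpha)}.\tag{4}$$

With $Q=\sum_j\eta_j\delta_{\beta_j}$, summing over assignments gives

$$\mathsf Z(G=g)=p(g)\int\prod_i\Big(\int e^{-\psi\Lambda_i}dQ\Big)\Pi(dQ\mid G=g).\tag{5}$$

Write $z_i(u)=e^{-\psi L_i(u)}$ and $\underline\Delta=\min_{k\ne l}\|\beta^0_k-\beta^0_l\|$, with $\underline\Delta=1$ if $K=1$. Partition $\mathcal B$ into cells $\mathcal B_k$ according to the nearest $\beta_k^0$, breaking ties by index. Let $\mathcal P$ be the set of $\theta$ such that $\beta_{\gamma_i}\in\mathcal B_k$ for all $k$ and all $i\in\mathcal C^0_k$.

**Lemma 1 (Weighted prior mass).** Under Assumption 1, for every $a>0$,

$$W_a(\mathcal P)\le CD,\qquad W_a(\mathcal P^c)\le CD\{\exp(Ne^{-cT})-1\},$$
$$W_a(\mathcal P\cap\{\mathcal C\ne\mathcal C^0\})\le CD\rho_{NT},\qquad W_a(\mathcal P\cap\{G\ne K\})\le CD(\rho_{NT}+N^{-\alpha}).$$

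In particular, $W_a(\Theta)\le CD\exp(Ne^{-cT})=De^{o(N)}$.

**Lemma 2 (Oracle integral).** Let Assumptions 1 and 2.A–B hold, and let $\psi>0$. Then $\mathsf Z(G=K,\mathcal C=\mathcal C^0)\ge cD$ w.p.a.1, and the conditional approximation (2) holds.

**Lemma 3 (Value of a new component).** Under the conditions of Theorem 2, there are a constant $c_H>0$ and, for each $N$, a group $k$, a unit vector $e$ and a set $H\subset\mathcal C_k^0$ with $|H|\ge c_HN$, such that the following holds. For every $R\ge0$ there are constants $t>0$, $A\ge1$ and $R'>R$ for which

$$Y_i(u)=\min\Big\{A,\ \frac{z_i(u)}{\sup_{\|v\|\notin(R,R']}z_i(v)}\Big\}$$

satisfies $\mathbb EY_i(u)\ge8/c_H$ whenever $i\in H$ and $\|u-te\|\le1$.

**Lemma 4 (Normalizing constant).** Let $\chi(x)=x-1-\log x$ for $x>1$ and $\chi(x)=0$ otherwise. Put $F(J,V)=\frac12\operatorname{tr}\chi(\psi J^{-1/2}VJ^{-1/2})$. Under the conditions of Theorem 3,

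$$N^{-1}\log\{\mathsf Z(\Theta)/D\}\to_p\sum_k\omega_kF(J_{(k)},V_{(k)}).$$

**Lemma 5 (Mixing sums).** Let Assumption 4.A hold, with $\sup_i\mathbb EM(w_{it})^q<\infty$ for some $q>2$. Fix $0<\delta<1/2$ and put $\tau=T^{1/2-\delta}$. For a function $f$ with $|f|\le M\mathbf 1\{M\le\tau\}$, let $X=T^{-1/2}\sum_t\{f(w_{it})-\mathbb Ef(w_{it})\}$, and let $\sigma^2$ be the long-run variance of $f(w_{it})$. Uniformly in $i$ and $f$:

(a) $\log\mathbb Ee^{\lambda X}\le C\lambda^2$ for $|\lambda|\le1$;

(b) $\log\mathbb Ee^{\lambda X}\le\lambda^2\{\sigma^2/2+o(1)\}+e^{-\sqrt T}$, uniformly in $|\lambda|\le T^{\delta/10}$;

(c) $\operatorname{Var}X-\sigma^2\to0$, and $\mathbb Ee^{\mathrm i\lambda X}-e^{-\lambda^2\sigma^2/2}\to0$ for each real $\lambda$.

We use three published results.

*Covariance inequalities* (Hall and Heyde, 1980, Appendix III). If $U,U'$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha_{\rm mix}$, then $|\operatorname{Cov}(U,U')|$ is at most $4\alpha_{\rm mix}\|U\|_\infty\|U'\|_\infty$. For $r>2$ it is also at most $8\alpha_{\rm mix}^{1-2/r}\|U\|_r\|U'\|_r$. Under 4.A it follows that

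$$\sum_{t\in\mathbb Z}|\operatorname{Cov}(f(w_{i0}),f'(w_{it}))|\le C_r\|f\|_r\|f'\|_r.\tag{6}$$

*Bernstein inequality* (Merlevède et al., 2009, Theorem 2). Let $U_1,U_2,\dots$ be centered and bounded by $B$, with $\alpha_{\rm mix}(t)\le e^{-ct}$. Put $v^2=\sup_j\{\operatorname{Var}U_j+2\sum_{l>j}|\operatorname{Cov}(U_j,U_l)|\}$. There are $C_1,C_2$, depending only on $c$, such that for $n\ge2$ and $0<x<1/(C_1B\log^2n)$,

$$\log\mathbb E\exp\Big(x\sum_{j\le n}U_j\Big)\le\frac{C_2x^2(nv^2+B^2)}{1-C_1xB\log^2n}.\tag{7}$$

Mixing coefficients never exceed $1/4$, so 4.A implies the required decay.

*Chaining* (van der Vaart and Wellner, 1996, Corollary 2.2.5). Let $\|\cdot\|_{\exp}$ be the Orlicz norm for $e^x-1$. If a continuous process on $E\subset\mathbb R^d$ satisfies $\|U(u)-U(u')\|_{\exp}\le\|u-u'\|$, then

$$\Big\|\sup_{u,u'\in E}|U(u)-U(u')|\Big\|_{\exp}\le C_d\operatorname{diam}E.\tag{8}$$

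### A.2 Proofs of general results

*Proof of Theorem 1.* Let $\psi<\psi^*$. Independence, Tonelli's theorem and 2.C give $\mathbb E[\mathsf Z(E)\mathbf 1_{\cap F_i}]\le CW_a(E)$ for every nonrandom $E$. By Markov's inequality and Lemma 2,

$$\Pi_{NT}(E)=O_p\{W_a(E)/D\}.\tag{9}$$

(i) By Lemma 1,

$$W_a(d_{MS}>x)\le e^{-aNTx/2}W_{a/2}(\Theta)\le CD\exp(-aNTx/2+Ne^{-cT}).$$

For $x=A_{NT}/(NT)+e^{-cT}$ and $aT\ge2$, this is at most $CDe^{-aA_{NT}/2}$. Apply (9).

(ii) Since $\rho_{NT}\ge T^{-d/2}N^{-\alpha}$ and $\log N=o(T)$, we have $\exp(Ne^{-cT})-1=o(\rho_{NT})$. Both bounds follow from (9) and Lemma 1. Lemma 2 gives (2).

(iii) Fix $0<r<\underline\Delta/2$ with $C_0r^2\le c_0\underline\Delta^2/8$. Let $U$ be the set on which every $\beta_k^0$ has a component within distance $r$.

Outside $U$, all units of some true group have error larger than $r$. By 2.A,
$$\sum_i\Lambda_i(\beta_{\gamma_i})\ge c_0\underline\omega r^2NT-N\max_i\xi_i .$$
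Hence, by (3), $\mathsf Z(U^c)\le e^{-cNT}\le De^{-T}$ w.p.a.1.

On $U$ the $K$ components match the true coefficients one to one, which defines a correct assignment. Moving a unit from its correct component to another raises its loss by at least
$$c_0T\underline\Delta^2/4-C_0Tr^2-2\max_i\xi_i\ge cT$$
w.p.a.1. Any single move multiplies (4) by at most $N+1$. For each $\boldsymbol\beta$ in $U$, the total weight of incorrect assignments relative to the correct one is therefore at most

$$\{1+K(N+1)e^{-cT}\}^N-1\le e^{-cT/2}.$$

Lemma 2 completes the proof. ∎

*Proof of Theorem 2.* (i) Fix $R$ and take $t,A,R'$ from Lemma 3. Use the coordinate $u=\sqrt T(\beta-\beta^0_k)$. Let $Q$ be any probability measure on $\mathcal B$ with no mass in the shell $R<\|u\|\le R'$, and let $0<w\le1/(2A)$.

Replace $Q$ by $(1-w)Q+w\delta_\beta$. This multiplies $\int e^{-\psi\Lambda_i}dQ$ by at least $(1-w)(1+wY_i(u))$ for $i\in H$, and by at least $1-w$ otherwise. The logarithm of the product in (5) thus rises by at least

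$$-2wN+\frac w2\sum_{i\in H}Y_i(u).$$

The averages of $Y_i(u)$ over the ball $\|u-te\|\le1$ are independent and bounded, with means at least $8/c_H$. Their sum over $H$ exceeds $6N$ w.p.a.1, on an event that depends on neither $Q$ nor $w$. On that event, by Jensen's inequality, the factor multiplying the product has average at least $e^{wN}$ over the ball.

Apply this construction $g+1$ times, starting each time from the previous $R'$. We obtain $g+1$ disjoint shells, and every $Q$ with $g$ atoms leaves one of them empty.

Under the prior with $g+1$ components, the mixing measure has the law of $(1-w)Q+w\delta_\beta$. Here $Q$ follows the prior with $g$ components, $w\sim\mathrm{Beta}(\alpha,g\alpha)$ and $\beta\sim\pi$, independently. Given $Q$, take its first empty shell. Restrict $\beta$ to the corresponding ball and $w$ to $[1/(4A),1/(2A)]$. The ball has volume $cT^{-d/2}$ and $\pi$ is bounded below, so (5) gives

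$$\mathsf Z(G=g+1)\ge cT^{-d/2}e^{cN}\mathsf Z(G=g)\qquad\text{w.p.a.1},$$

with constants depending on $g$. Since $\log T=o(N)$, the first claim follows.

Given a partition with $j$ blocks, the loss carries no further information on $G$. By (4), the conditional probabilities of $G=g\ge j$ are proportional to
$$p(g)\frac{g!}{(g-j)!}\,\frac{\Gamma(g\alpha)}{\Gamma(N+g\alpha)}.$$
The last ratio decreases in $g$, so the conditional probability of $G=j$ is at least $p(j)/\sum_gp(g)g^j$. Hence $\Pi_{NT}(|\mathcal C|=j)\le C_j\Pi_{NT}(G=j)\to_p0$.

(ii) By 2.A and Chebyshev's inequality, $\sum_i\xi_i\le CN$ w.p.a.1. On that event,

$$\mathsf Z(Td_{MS}>x)\le e^{CN-\psi c_0Nx/2}\,W_{\psi c_0/2}(\Theta).$$

For large $x$, Lemmas 1 and 2 give the upper bound.

For the lower bound, let $\zeta_i=\sup_u\{-L_i(u)-A\|u\|^2\}$. Then $0\le\zeta_i\le\xi_i$. If $\xi_i\le A$, the supremum may be restricted to $\|u\|\le1$, and so $\zeta_i\le\|S_i\|^2/(4A)+r_i(1)$. Assumption 2.B and uniform integrability imply that $\limsup\max_i\mathbb E\zeta_i\to0$ as $A\to\infty$.

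Given $\delta>0$, choose $A$ such that $\sum_i\zeta_i\le\delta N$ w.p.a.1. Then

$$\mathsf Z(Td_{MS}\le\epsilon)\le e^{\psi N(\delta+A\epsilon)+N\epsilon}\,W_1(\Theta)\le De^{N\{\psi\delta+(\psi A+1)\epsilon+o(1)\}}.$$

Part (i) and Lemma 2 give $\mathsf Z(\Theta)\ge cDe^{c_KN}$ w.p.a.1. Choosing first $\delta$ and then $\epsilon$ small finishes the proof. ∎

*Proof of Theorem 3.* For small $|s|$, the losses $\Lambda_i(\beta)+sT\|\beta-b_i\|^2/2$ satisfy 2.A–B with $J_i+sI_d$ in place of $J_i$. Put $\Phi(s)=\sum_k\omega_kF(J_{(k)}+sI_d,V_{(k)})$. Lemma 4, applied at $s$ and at $0$, gives

$$N^{-1}\log\int e^{-\psi sNTd_{MS}/2}\,d\Pi_{NT}\to_p\Phi(s)-\Phi(0).\tag{10}$$

For one group, let $P=\sqrt\psi\,V^{1/2}J^{-1/2}$. We have $2F(J+sI_d,V)=\operatorname{tr}\chi\{\psi V^{1/2}(J+sI_d)^{-1}V^{1/2}\}$. The function $\chi$ is continuously differentiable, with $x\chi'(x)=(x-1)_+$. The derivative at $s=0$ is therefore

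$$-\operatorname{tr}\{\chi'(PP^\top)PJ^{-1}P^\top\}=-\operatorname{tr}\{J^{-1}(P^\top P-I_d)_+\}.$$

Thus $\Phi(s)-\Phi(0)=-\psi s\mathcal R(\psi)/2+o(s)$. Apply Markov's inequality to (10), once with $s<0$ and once with $s>0$. Each tail probability is at most $\exp[-N\{\psi|s|\epsilon/2+o(s)+o_p(1)\}]$. This tends to zero in probability for small fixed $|s|$. ∎

### A.3 Proofs for M-estimation

*Proof of Theorem 4.* We verify Assumption 2 and $\max_i\xi_i=o_p(T)$ for losses that equal the original ones w.p.a.1. This suffices, since 4.E implies $\log N=o(T)$.

**Truncation.** By 4.E there is $\delta\in(0,1/2)$ such that $\tau=T^{1/2-\delta}$ satisfies $NT\tau^{-q}\to0$. Then $\max_{i,t}M(w_{it})\le\tau$ w.p.a.1. From now on, $L_I$ is computed from $h_i\mathbf 1\{M\le\tau\}$, and $\tilde L_I=L_I-\mathbb EL_I$.

Put $\epsilon_{NT}=C\sqrt{NT}\,\tau^{1-q}$, which tends to zero. Since $\mathbb EM\mathbf 1\{M>\tau\}\le C\tau^{1-q}$, for $v=u/\sqrt{|I|T}$ we have

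$$\Big|\mathbb EL_I(u)-T\sum_{i\in I}\mathbb E\Delta_i(w_{it};v)\Big|\le\epsilon_{NT}\|u\|\sqrt{|I|/N}.\tag{11}$$

Lemma 5(a), applied to difference quotients of the truncated loss, and independence across units give $\|\tilde L_I(u)-\tilde L_I(u')\|_{\exp}\le C\|u-u'\|$. By (8),

$$\mathbb P\Big(\sup_{\|u\|\le R}|\tilde L_I(u)|>x\Big)\le2e^{-cx/R}\qquad(R,x>0).\tag{12}$$

**Envelope.** Assumptions 4.B–D and compactness give $c_1\|v\|^2\le\mathbb E\Delta_i(w_{it};v)\le C\|v\|^2$ for some $c_1>0$. By (11), the inequalities in 2.A hold with $c_0=c_1/2$ and

$$\xi_I=\sup_u\{|\tilde L_I(u)|+\|u\|-c_0\|u\|^2\}.$$

Split the supremum over the shells $j-1\le\|u\|\le j$. For large $x$, (12) gives

$$\mathbb P(\xi_I>x)\le\sum_{j\ge1}2e^{-c(x+j^2)/j}\le Ce^{-c\sqrt x}.\tag{13}$$

Hence $\mathbb E\xi_I^2\le C$ and $\max_i\xi_i=O_p(\log^2N)=o_p(T)$.

**Local expansion.** Assumptions 4.B and 4.D imply $\|s_i\|\le M$ almost surely. Put $\bar s_i=s_i\mathbf 1\{M\le\tau\}$ and

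$$S_I=(|I|T)^{-1/2}\sum_{i\in I}\sum_t\{\bar s_i(w_{it})-\mathbb E\bar s_i(w_{it})\}.$$

For $v=\|v\|e\neq0$, let $f_{i,v}=\Delta_i(\cdot\,;v)\mathbf 1\{M\le\tau\}/\|v\|$. Fix $r\in(2,q)$. Interpolation between $L^2$ and $L^q$ shows that, uniformly in $i$ and $e$,

$$\|f_{i,v}-e^\top\bar s_i\|_r+\|\bar s_i-s_i\|_r\to0\qquad(v\to0,\ T\to\infty).\tag{14}$$

By (6) and (14), $\operatorname{Var}\{\tilde L_I(u)-u^\top S_I\}\to0$ for each $u$, uniformly in $I$.

Cover $\{\|u\|\le R\}$ by $O(\epsilon^{-d})$ balls of radius $\epsilon$. Lemma 5(a) gives $\|S_I\|_{\exp}\le C$. By (8) and a union bound, the largest oscillation of $\tilde L_I(u)-u^\top S_I$ on these balls has expectation $O(\epsilon\log(1/\epsilon))$. The convergence is therefore uniform on $\|u\|\le R$. By (11) and 4.D, $\mathbb EL_I(u)=u^\top J_Iu/2+o(1)$ on the same set.

By (6) and (14), the long-run variance of $\bar s_i$ is $V_i+o(1)$. Along any sequence of sets $I$ for which $V_I$ converges, asymptotic normality of $S_I$ follows from Lemma 5(c) for single units and from Lyapunov's theorem for groups. The $V_I$ are bounded, so a subsequence argument gives the uniformity in 2.B.

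**Exponential moment.** Let $R_T=T^{\delta/20}$ and $F_i=\{\xi_i\le R_T\}$. By (13), $\mathbb P(\bigcap_iF_i)\to1$. If $\|u\|>R_T$, then $L_i(u)\ge c_0\|u\|^2/2$ on $F_i$.

If $0<\|u\|\le R_T$, apply Lemma 5(b) to $f_{i,v}$ with $v=u/\sqrt T$ and $\lambda=-\psi\|u\|$. By (6) and (14), its long-run variance is $e^\top V_ie+o(1)$. Together with (11) and 4.D, this gives, uniformly in $i$ and $u$,

$$\log\mathbb Ee^{-\psi L_i(u)}\le-\frac\psi2u^\top(J_i-\psi V_i)u+o(1)\|u\|^2+\frac{\psi\epsilon_{NT}\|u\|}{\sqrt N}+e^{-\sqrt T}.$$

Now $J_i-\psi V_i\succeq(1-\psi/\psi^*)J_i$. Also $\|u\|/\sqrt N\le\|u\|^2+1/N$ and $e^{-\sqrt T}\le1/N$. This proves 2.C. ∎

*Proof of Proposition 1.* Choose $q'>q$ and $\delta\in(0,1/2)$ with $\kappa+1>q'(1/2+\delta)$. Take $K=1$, $\mathcal B=[-1,1]$ and $h(w;\beta)=(w-\beta)^2$. Let the $w_{it}$ be i.i.d. and symmetric, with $\mathbb P(|w_{it}|>x)=x^{-q'}$ for $x\ge1$. The stated assumptions hold, and $\Lambda_i(\beta)=T(\beta^2-2\beta\bar w_i)$.

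Put $y=T^{-1/2+\delta}$. By Lévy's inequality,

$$\mathbb P(|\bar w_i|>y)\ge\tfrac12\mathbb P\big(\max_t|w_{it}|>Ty\big)\ge cT^{1-q'(1/2+\delta)}.$$

Hence w.p.a.1 some unit $i$ has $|\bar w_i|>y$. By (4), the partition that separates this unit from the rest has prior probability at least $cN^{-1-\alpha}$.

Integrating over $|\beta|\in[y/2,y]$, with the sign of $\bar w_i$, shows that the singleton contributes at least $cy\exp(3\psi T^{2\delta}/4)$. The other block contributes at least $c(NT)^{-1/2}$, by integrating over $|\beta|\le(NT)^{-1/2}$ with the sign of its mean. So $\mathsf Z(\Theta)\to_p\infty$. On the other hand, $\mathsf Z(\mathcal C=\mathcal C^0)\le\exp(\psi NT\bar w^2)=O_p(1)$, where $\bar w$ is the overall mean. ∎

### A.4 Proof for the GMM-type criterion

*Proof of Theorem 5.* The auxiliary loss

$$h_i(w;\beta)=2m(w;b_i)^\top\Omega_i\mu_i(\beta)+\mu_i(\beta)^\top\Omega_i\mu_i(\beta)$$

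satisfies Assumption 4 with envelope $C(1+M)$, score $2\dot\mu_i^\top\Omega_im(w;b_i)$, and the stated $J_i,V_i$. Let $L_i^\circ$ be its local process, truncated as in A.3.

For $\beta=b_i+u/\sqrt T$, write $\sqrt T\bar m_i(\beta)=X_i+d_i(u)+e_i(u)$, where $X_i=\sqrt T\bar m_i(b_i)$ and $d_i(u)=\sqrt T\mu_i(\beta)$. Then $\|d_i(u)\|\le C\|u\|$ and, w.p.a.1, for all $i$,

$$L_i=2X_i^\top\hat\Omega_i(d_i+e_i)+(d_i+e_i)^\top\hat\Omega_i(d_i+e_i),\qquad L_i^\circ=2X_i^\top\Omega_id_i+d_i^\top\Omega_id_i.$$

Truncation and Lemma 5(a) give $\max_i\|X_i\|=O_p(\log N)$.

The bounds (11) and (12) use only mixing, the Lipschitz envelope and the growth condition. They therefore apply to each coordinate of $m$. A union bound over units and the $O(\log T)$ relevant radii $2^j/T$ gives, w.p.a.1,

$$\|e_i(u)\|\le CT^{-1/2}(\log T)^2(\|u\|+1/T)\qquad\text{for all }i,u.$$

Put $\varpi=\max_i\|\hat\Omega_i-\Omega_i\|+T^{-1/2}\log^2T$. It follows that

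$$|L_i(u)-L_i^\circ(u)|\le C\varpi\{\|X_i\|(\|u\|+1/T)+(\|u\|+1/T)^2\}.$$

By 5.C–D, $\varpi\sqrt N\log N\to_p0$. Hence there is a nonrandom $\epsilon'_{NT}\to0$ such that, w.p.a.1,

$$|L_i(u)-L^\circ_i(u)|\le\epsilon'_{NT}(\|u\|^2+1/N)\qquad\text{for all }i,u.\tag{15}$$

Replace $L_i$ by $L_i^\circ$ for any unit at which (15) fails. This preserves independence and changes nothing w.p.a.1. Summing (15) gives $|L_I(u)-L_I^\circ(u)|\le\epsilon'_{NT}(\|u\|^2+1)$ for true groups as well. Assumption 2 thus passes from $L^\circ$ to $L$, with $\xi_I+1$ in place of $\xi_I$ and adjusted constants. ∎

### A.5 Proofs of technical lemmas

#### A.5.1 Proof of Lemma 1

Define

$$\phi_k(\beta)=e^{-aT\|\beta-\beta_k^0\|^2},\qquad\nu_m=\frac{\Gamma(m+\alpha)}{\Gamma(\alpha)\,m!},\qquad\iota_m=\sum_k\int_{\mathcal B_k}\phi_k^m\,d\pi.$$

The sequence $\nu_m$ is nondecreasing, and $\iota_m\le1$. For $m\ge1$ we have $\nu_m\le Cm^{\alpha-1}$ and $\iota_m\le C(mT)^{-d/2}$. Constants in this proof do not depend on $G$.

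**The set $\mathcal P$.** Here $G\ge K$ and $\mathcal C$ refines $\mathcal C^0$. Record the cell $k_g$ and the count $m_g$ of each component, so that $\sum_{g:k_g=k}m_g=n_k$. There are $\prod_kn_k!/\prod_gm_g!$ compatible assignments. By (4), the weighted mass conditional on $G$ is

$$W_a(\mathcal P\mid G)=\frac{\Gamma(G\alpha)\prod_kn_k!}{\Gamma(N+G\alpha)}\sum_{(k_g,m_g)}\prod_g\nu_{m_g}\int_{\mathcal B_{k_g}}\phi_{k_g}^{m_g}d\pi .$$

In each cell, single out a component with the largest count. There are at most $G^K$ choices of these $K$ labels. The count chosen in cell $k$ lies in $[n_k/G,n_k]$, so its factor is at most $C\nu_{n_k}\{G/(NT)\}^{d/2}$. These counts are determined by the cells and counts of the other $j=G-K$ components. Therefore

$$W_a(\mathcal P\mid G)\le CG^CD\,\frac{\Gamma(G\alpha)\Gamma(N+K\alpha)}{\Gamma(N+G\alpha)}\sum_{m_1+\dots+m_j\le N}\ \prod_{g\le j}\nu_{m_g}\iota_{m_g}.\tag{16}$$

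For $j=0$ this is at most $CD$. For $j\ge1$, put $x=(j-1)\alpha$. Since $\sum_m\nu_my^m=(1-y)^{-\alpha}$,

$$\sum_{m_2+\dots+m_j\le N}\ \prod_{g=2}^j\nu_{m_g}=\frac{\Gamma(N+1+x)}{\Gamma(N+1)\Gamma(1+x)}.$$

We use log-convexity of $\Gamma$, the bound $K\alpha\ge1$, and $\log(y-1)\le(\log\Gamma)'(y)\le\log y$ for $y>1$. They give $\Gamma(G\alpha)/\Gamma(1+x)\le CG^C$ and

$$\frac{\Gamma(N+K\alpha)\Gamma(N+1+x)}{\Gamma(N+G\alpha)\Gamma(N+1)}\le\frac{\Gamma(N+K\alpha+x)}{\Gamma(N+K\alpha+x+\alpha)}\le N^{-\alpha}.$$

Bounding $\iota_{m_g}$ by one for $g\ge2$ in (16) now yields

$$W_a(\mathcal P\mid G)\le CG^CDN^{-\alpha}\sum_{m=0}^N\nu_m\iota_m\le CG^CD(N^{-\alpha}+\rho_{NT}).$$

If also $\mathcal C\ne\mathcal C^0$, one of the $j$ components is occupied. At the cost of a factor $j$ we may take it to be the first. The term $m=0$ then drops out, leaving $CG^CD\rho_{NT}$. Summing against $p(G)$ proves the three bounds on $\mathcal P$.

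**The set $\mathcal P^c$.** Fix $(G,\boldsymbol\eta,\boldsymbol\beta)$ and put

$$x_k=\sum_g\eta_g\phi_k(\beta_g),\qquad y_k=\sum_{g:\beta_g\in\mathcal B_k}\eta_g\phi_k(\beta_g),\qquad\epsilon=e^{-aT\underline\Delta^2/8}.$$

The assignments in $\mathcal P^c$ contribute $\prod_kx_k^{n_k}-\prod_ky_k^{n_k}$, and $x_k\le\min(1,y_k+\epsilon^2)$. If every $y_k\ge\epsilon$, this difference is at most $(e^{N\epsilon}-1)\prod_ky_k^{n_k}$. Otherwise some $x_k\le2\epsilon$, and the difference is at most $(2\epsilon)^{\underline\omega N}$. Integrating,

$$W_a(\mathcal P^c)\le(e^{N\epsilon}-1)W_a(\mathcal P)+(2\epsilon)^{\underline\omega N}.$$

By (3), $D\ge e^{-CN}T^{-C}$. The last term is therefore at most $D\epsilon\le D(e^{N\epsilon}-1)$. ∎

#### A.5.2 Proof of Lemma 2

For $I=\mathcal C^0_k$, let $f_k(u)=e^{-\psi L_I(u)}\pi(\beta_k^0+u/\sqrt{n_kT})$, extended by zero outside its domain. Let

$$f_k^\circ(u)=\pi(\beta^0_k)\exp\{-\psi(u^\top S_I+u^\top J_Iu/2)\}.$$

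By 2.B and tightness of $S_I$, we have $\int_{\|u\|\le R}|f_k-f^\circ_k|\to_p0$ for each $R$. By 2.A and $J_I\succeq cI_d$, both functions are bounded by $O_p(1)e^{-c\|u\|^2}$. Hence $\int|f_k-f_k^\circ|\to_p0$. Completing the square shows that $\int f_k^\circ\ge c$.

The conditional quasi-posterior density is proportional to $\prod_kf_k(u_k)$, which proves (2). By (4), $\mathsf Z(G=K,\mathcal C=\mathcal C^0)\ge cD\prod_k\int f_k$. ∎

#### A.5.3 Proof of Lemma 3

Pick $x\in(\psi^*,\psi)$. By 3.B, a positive share of units has $\psi_i\le x$. Each such unit has a unit vector $e_i$ with
$$e_i^\top(\psi V_i-J_i)e_i\ge(\psi/x-1)\lambda_{\min}(J_i).$$
Take a sufficiently fine finite net of the sphere, and apply the pigeonhole principle to net points and groups. This gives $k,e,H$ and a constant $c_2>0$ with $e^\top(\psi V_i-J_i)e\ge2c_2$ for all $i\in H$.

Let $U(u,s)=\exp(-\psi u^\top s-\psi u^\top J_iu/2-\psi R\|s\|)$ and $S\sim N(0,V_i)$. For $\|u-te\|\le1$, exponential tilting and Jensen's inequality give

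$$\mathbb EU(u,S)=e^{\psi u^\top(\psi V_i-J_i)u/2}\,\mathbb Ee^{-\psi R\|S-\psi V_iu\|}\ge\exp\{\psi c_2t^2-C(1+R)(1+t)\}.$$

Choose $t$ so that the right side exceeds $11/c_H$. For this $t$ the second moments of $U(u,S)$ are uniformly bounded. We can thus choose $A$ with $\mathbb E\min\{A,U(u,S)\}\ge10/c_H$. Finally, choose $R'>R$ with $A\,\mathbb P(\xi_i>c_0R'^2)\le1/c_H$ for all $i$.

If $\xi_i\le c_0R'^2$, then $z_i(v)\le1=z_i(0)$ for $\|v\|>R'$. Write $r_i=r_i(R+t+1)$. The denominator in $Y_i(u)$ is then at most $\exp(\psi R\|S_i\|+\psi r_i)$, so

$$Y_i(u)\ge e^{-2\psi r_i}\min\{A,U(u,S_i)\}.$$

The functions $s\mapsto\min\{A,U(u,s)\}$ are uniformly bounded and uniformly Lipschitz. By 2.B, $\mathbb EY_i(u)\ge9/c_H-o(1)$, uniformly in $i\in H$ and $u$. ∎

#### A.5.4 Proof of Lemma 4

**A Gaussian identity.** Fix a group with matrices $J,V$. Let $S\sim N(0,V)$ and $z(u,s)=\exp(-\psi u^\top s-\psi u^\top Ju/2)$. Set $v=\sqrt\psi J^{1/2}u$ and $y=-\sqrt\psi J^{-1/2}s$, so that $z=\exp(v^\top y-\|v\|^2/2)$. After a rotation, $y$ evaluated at $S$ has independent $N(0,\lambda_j)$ coordinates, where the $\lambda_j$ are the eigenvalues of $\psi J^{-1/2}VJ^{-1/2}$.

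Let $Q^*$ give $v$ independent $N(0,(\lambda_j-1)_+)$ coordinates. Then

$$f^*(s):=\int z(u,s)\,Q^*(du)=\prod_{\lambda_j>1}\lambda_j^{-1/2}e^{(1-1/\lambda_j)y_j^2/2}\ \ge f^*(0)>0.$$

Direct integration gives

$$\mathbb E\log f^*(S)=F(J,V),\qquad\mathbb E\frac{z(u,S)}{f^*(S)}=\prod_{\lambda_j\le1}e^{(\lambda_j-1)v_j^2/2}\le1.\tag{17}$$

**Upper bound.** Fix $\delta\in(0,1)$. Choose $A$ so that $\limsup\max_i\mathbb P(\xi_i>A\text{ or }\|S_i\|>A)<\delta^2$. Then choose $R$ so that $e^{\psi A}/f^*(0)\le e^{\psi c_0R^2/2}$ in every group. Let

$$E_i=\{\xi_i\le A,\ \|S_i\|\le A,\ r_i(R)\le\delta\}.$$

Eventually $\mathbb P(E_i^c)\le\delta^2$ for all $i$. Define $f_i=f^*(S_i)$ on $E_i$ and $f_i=e^{\psi\xi_i}$ otherwise.

For $\|u\|>R$, 2.A gives $z_i(u)/f_i\le e^{-\psi c_0\|u\|^2/2}$ in both cases. For $\|u\|\le R$, the ratio is at most $1$ on $E_i^c$, and at most $e^{\psi\delta}z(u,S_i)/f^*(S_i)$ on $E_i$.

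Multiply the nonnegative functions $z(u,\cdot)/f^*$ and $\log\{f^*/f^*(0)\}$ by a compactly supported Lipschitz cutoff with values in $[0,1]$ that equals one on $\|s\|\le A$. Then 2.B and (17) give

$$\sup_{\|u\|\le R}\mathbb E\{z_i(u)/f_i\}\le e^{C\delta},\qquad\mathbb E\log f_i\le F(J_i,V_i)+C\delta .$$

The second bound also uses $\mathbb E\xi_i\mathbf 1_{E_i^c}\le C\delta$. The constant $C$ does not depend on $\delta$.

With $a=\min(\psi c_0/2,\delta/R^2)$, we obtain $\mathbb E\{z_i(u)/f_i\}\le e^{C\delta-a\|u\|^2}$ for all $u$. By independence and Lemma 1,

$$\mathbb E\Big[\mathsf Z(\Theta)\Big/\prod_if_i\Big]\le e^{C\delta N}W_a(\Theta)\le De^{C\delta N+o(N)}.$$

The $\log f_i$ are independent with bounded variances. The inequalities of Markov and Chebyshev give the upper bound up to $C\delta$, and $\delta$ is arbitrary.

**Lower bound.** Approximate $Q^*$ weakly by finitely supported measures $Q$ with bounded second moments. The function $z(\cdot,s)$ is bounded and continuous, and Jensen's inequality gives $\log\int z(u,s)\,dQ\ge-C(1+\|s\|)$. By Fatou's lemma, each group therefore has a finitely supported $Q_k=\sum_jq_{kj}\delta_{u_{kj}}$ with

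$$\mathbb E\log\int z(u,S)\,dQ_k\ge F(J_{(k)},V_{(k)})-\delta.$$

In (5), take one component for each pair $(k,j)$, and impose

$$\eta_{kj}\ge e^{-\delta}\omega_kq_{kj},\qquad\|\sqrt T(\beta_{kj}-\beta^0_k)-u_{kj}\|\le1/T .$$

For fixed $\delta$, this set has prior probability at least $cT^{-C}=e^{-o(N)}$. On it, for $i\in\mathcal C^0_k$,

$$\log\int e^{-\psi\Lambda_i}dQ\ge\log\omega_k-\delta+U_i,\qquad U_i=\log\sum_jq_{kj}\inf_{\|u-u_{kj}\|\le1/T}z_i(u).$$

By 2.A, $|U_i|\le\psi\xi_i+C$. By 2.B and uniform integrability, $\mathbb EU_i\to\mathbb E\log\int z(u,S)\,dQ_k$ uniformly in $i\in\mathcal C_k^0$. Chebyshev's inequality and (3) give the lower bound up to $2\delta$. ∎

#### A.5.5 Proof of Lemma 5

Write $X_t=f(w_{it})-\mathbb Ef(w_{it})$, so that $|X_t|\le2\tau$ and $\|X_t\|_q\le C$. The covariances decay geometrically. Hence a sum over $n$ consecutive dates has variance $n\sigma^2+O(1)$.

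A subsequence mixes at least as fast as the full sequence. Thus (6) and (7) give, for any set $E\subset\{1,\dots,T\}$ with at least two elements,

$$\log\mathbb E\exp\Big(x\sum_{t\in E}X_t\Big)\le Cx^2(|E|+\tau^2),\qquad|x|\le\frac c{\tau\log^2T}.\tag{18}$$

Taking all dates and $x=\lambda/\sqrt T$ proves (a).

For (b), put $k=\lfloor T^{\delta/4}\rfloor$ and $m=\lceil T^{1-\delta/2}\rceil$. Form $k$ blocks of length $\lfloor T/k\rfloor-m$, separated by gaps of length $m$. Let $Y_j$ be $\sqrt{k/T}$ times the sum over block $j$. Then $X=k^{-1/2}\sum_jY_j+X'$, where $X'$ involves $o(T)$ dates.

By (18), $\mathbb Ee^{|Y_j|}\le C$. Also $\operatorname{Var}Y_j=\sigma^2+o(1)$. Taylor's theorem gives

$$\log\mathbb Ee^{yY_j}\le y^2\{\sigma^2/2+o(1)\}+C|y|^3\qquad(|y|\le1/2).$$

Fix $r>1$ and take $y=r\lambda/\sqrt k$, which tends to zero uniformly in $|\lambda|\le T^{\delta/10}$. Repeated use of the bounded covariance inequality gives

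$$\mathbb E\prod_je^{yY_j}\le\prod_j\mathbb Ee^{yY_j}+4k\alpha_{\rm mix}(m)e^{2r|\lambda|\tau\sqrt T}.$$

The last term is at most $e^{-\sqrt T}$, because $|\lambda|\tau\sqrt T\le T^{1-9\delta/10}=o(m)$ and $\sqrt T=o(m)$. The product on the right is at least one, by Jensen's inequality.

For the conjugate exponent $r'$, (18) gives $\log\mathbb Ee^{r'\lambda X'}=o(1)\lambda^2$. By Hölder's inequality,

$$\log\mathbb Ee^{\lambda X}\le\lambda^2\{r\sigma^2/2+o(1)\}+e^{-\sqrt T}.$$

Since $r>1$ is arbitrary and $\sigma^2\le C$, (b) follows.

For (c), the variance statement was shown above, and $\operatorname{Var}X'\to0$ by (6). The characteristic function of $k^{-1/2}\sum_jY_j$ differs from the product of the $k$ individual characteristic functions by at most $16k\alpha_{\rm mix}(m)\to0$. Each factor equals $1-\lambda^2\{\sigma^2+o(1)\}/(2k)+O(k^{-3/2})$, which proves the claim. ∎
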